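# The Optimal Cost of Learning Smooth Potentials with Free Fermions in Continuous Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of learning an external potential from the dynamics of free fermions in $\mathbb R^d$, $d\ge2$. The potential has bounded derivatives up to order $s\ge d+2$ and need not decay. It is to be learned with uniform error $\varepsilon$, up to an additive constant, on a cube of side $L\ge\varepsilon^{-1/s}$. The cost is the total evolution time summed over all particles. Known operations between the evolutions are free, and every evolution must last at least a time $\tau$. For $\tau$ in any bounded interval, the optimal cost is
$$\widetilde\Theta\big(L^d\,\varepsilon^{-1-d/s}\,(1+\sqrt\tau\,\varepsilon^{-1/s})\big).$$
The lower bound covers adaptive protocols with entangled many-fermion states. The upper bound is attained with one fermion at a time and a single evolution time. Short-time control is therefore unnecessary in the continuum, and giving it up costs one extra dimension in the exponent.

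## I. Introduction

Hamiltonian learning asks how much access to a quantum time evolution is needed to identify its generator. For local qubit Hamiltonians, error $\varepsilon$ can be reached in total evolution time of order $1/\varepsilon$, the Heisenberg limit [2–4]. Since a device cannot interrupt an evolution arbitrarily fast, recent work also restricts the time resolution. Heisenberg scaling survives a small constant resolution [4], and for logarithmically sparse Hamiltonians it survives any constant resolution [5]. A single long evolution time suffices for broad random ensembles, but not in the worst case [6].

Bluhm, Lemm, Möbus and Siebert [1] brought the problem to continuous space. They learn the potential in
$$h=-\Delta+V$$
from the dynamics of free fermions. If $V$ has $4(d+1)$ bounded derivatives, their protocol estimates its averages over cells of side $\ell$. It uses evolutions of duration $O(\ell^{4d+10}\varepsilon)$, total time $\widetilde O(\ell^{-4d-10}\varepsilon^{-3})$, and of order one fermion per cell. This leaves two basic questions. What is the true cost of learning $V$? And does the unbounded speed of propagation force the durations to vanish with $\varepsilon$?

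In this work we answer both for $d\ge2$ and potentials with bounded derivatives up to order $s\ge d+2$. We measure cost by the *exposure*, the evolution time summed over all fermions. Suppose that every evolution lasts at least $\tau\le\tau_0$, and put $\ell=\varepsilon^{1/s}$. On cubes of side at least $1/\ell$, the optimal exposure per unit volume is, up to logarithms,
$$\frac1{\varepsilon\,\ell^{d}}\Big(1+\frac{\sqrt\tau}{\ell}\Big).\tag{1}$$
The first factor is the Heisenberg cost of one parameter per cell. The second comes from the Laplacian. A particle leaves a cell in time $\ell^2$, so during one evolution it visits about $\tau/\ell^2$ cells. For a generic potential their contributions add like a random walk.

For example, take $d=3$ and $s=16$, the regularity assumed in [1]. With the step-function reconstruction of [1], the guaranteed exposure per unit volume is of order $\varepsilon^{-28}$, using durations of order $\varepsilon^{23}$. The optimum is $\varepsilon^{-5/4}$ at any fixed duration. It improves to $\varepsilon^{-19/16}$ at duration $\varepsilon^{1/8}$, and shorter durations do not help.

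Our protocol needs more control than that of [1] and runs sequentially. We do not bound the cost of known operations or of classical computation, and we do not treat Coulomb singularities.

At $\tau=0$, Eq. (1) is the $d$-dimensional analogue of the Heisenberg limit for function estimation found by Kura and Ueda [7]. Recovering $V$ from the propagator at one time is the initial-to-final-state problem of Caro and Ruiz [8]. For decaying potentials, uniqueness is proved in [8, 9], and Hölder stability with respect to a weighted distance in [10]. These works do not count experiments.

The main difficulty is the upper bound at a fixed duration. An error $\varepsilon$ in the potential can change the propagator by $\varepsilon$ in norm, yet Eq. (1) calls for coherent amplification over $1/(\varepsilon\ell)$ steps. We therefore first learn the residual generator in operator norm to precision about $\varepsilon\ell$. We then recover each local average through an operator of Hilbert–Schmidt norm about $1/\ell$.

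Several ingredients are borrowed. Cancelling the current estimate and amplifying the remainder follows [3, 4, 11]. Energy conservation was used for learning in [6, 12], and fast wave packets for inverse scattering in [13]. We also use optimal designs [14], derivative estimation by interpolation [15], the dimension count of [16], and square-root cancellation for random potentials in the spirit of [17].

Section II describes the model and the data acquisition. Section III states the main theorem and proves the upper bound, and Section IV proves the lower bound. Section V analyses the data acquisition. The technical proofs are in Appendices A–C, and Appendix D states the cited inequalities.

## II. Preliminaries and protocol

Fix integers $d\ge2$ and $s\ge d+2$. Let $\mathcal V(M)$ be the set of real $V\in C^s(\mathbb R^d)$ with $\|\partial^\alpha V\|_\infty\le M$ for $|\alpha|\le s$. The many-body Hamiltonian is $H=\mathrm d\Gamma(h)$, and $p=-i\nabla$.

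**Access model:** A protocol acts on the fermionic Fock space over $L^2(\mathbb R^d)$ and an arbitrary ancilla. It alternates a bounded number of times between known operations and queries.

- A known operation is any quantum instrument with countably many outcomes.
- For a query, the protocol declares a duration $t$ and an upper bound $N$ on the number of fermions. Then $e^{-itH}$ is applied, and nothing else acts during this time.

All choices may depend on earlier outcomes. The *exposure* is the supremum, over measurement records, of the sum of $Nt$ over all queries.

In the rest of this section, queries have duration $1$. Other durations follow by scaling.

Fix an even $\chi\in C_c^\infty((-2,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. Define $\kappa$ by $\widehat\kappa(\xi)=\int\kappa(x)e^{-i\xi\cdot x}dx=\chi(\xi)$. For a kernel $g$, write $g_r=r^{-d}g(\cdot/r)$. The data to be acquired are the local averages
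$$\omega_z=(\kappa_\ell*V)(z),\qquad z\in\ell\mathbb Z^d .$$

Suppose that an estimate $\widehat V$ is known. With $\widehat h=-\Delta+\widehat V$, set
$$Q=e^{i\widehat h}e^{-ih},\qquad G(Y)=\int_0^1e^{it\widehat h}\,Y\,e^{-it\widehat h}\,dt,\qquad k=\ell^{-1}\ln(1/\ell).$$
To first order, $Q=1-iG(V-\widehat V)$. We cover the region of interest by cubic *blocks* of side $k$ and describe the protocol for the block centred at the origin.

**State preparation:** The probes lie in the range of the finite-rank projection
$$P=\mathbf 1(\Theta\Theta^*\ge\tfrac12),\qquad \Theta=\chi(x/11k)\,\chi(p/3k).$$
The ancilla contains a fermionic mode $\mathsf r$. For a unit vector $w\in\operatorname{Ran}P$, we prepare one fermion in $(w+\mathsf r)/\sqrt2$. We then repeat the following cycle $m$ times: make a query, apply $e^{i\widehat h}$, test whether the fermion is in $\operatorname{Ran}P\oplus\mathbb C\mathsf r$, and apply a known correction $e^{i\widehat S}$ on $\operatorname{Ran}P$. If all tests succeed, the unnormalized state is
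$$(K^mw+\mathsf r)/\sqrt2,\qquad K=e^{i\widehat S}PQP .$$

**Measurement:** Identify $\operatorname{Ran}P$ with $\mathbb C^D$. We measure the POVM with elements $4^{-D}|\mathsf r+b\rangle\langle\mathsf r+b|$, where $b\in\{\pm1,\pm i\}^D$, and record $v=2b$. If a test has failed, we record $v=0$. The vector $v$ is an unbiased estimator of $K^mw$.

Section V provides a known linear space $\mathcal S$ containing an operator $S\approx PG(V-\widehat V)P$. It also provides reconstruction operators $B_z$ and parameters $\lambda_0\asymp\varepsilon$ and $\eta\asymp\varepsilon/k$. The estimators used below are defined in Appendix C.

> **Algorithm 1: Learning local averages.** For each block:
>
> 1. Set $\widehat S=0$ and $\lambda=\lambda_0$.
> 2. While $\lambda\ge2\eta$: draw probes from an optimal design for $\mathcal S$, estimate $S-\widehat S$ within $\lambda/2$ in operator norm, add the estimate to $\widehat S$, and halve $\lambda$.
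> 3. Draw probes uniformly from a basis of $\operatorname{Ran}P$, and compute estimates $e_z$ of $\operatorname{Tr}B_z(S-\widehat S)$.
> 4. Return $\widehat\omega_z=(\kappa_\ell*\widehat V)(z)+\operatorname{Tr}B_z\widehat S+e_z$.

**Theorem 1.** *For $M,\theta>0$ there are $C,\ell_0>0$, depending only on $d,s,M,\theta$, with the following property. Let $V,\widehat V\in\mathcal V(M)$, let $\Lambda$ be a cube of side $L\ge1$, let $\ell\le\ell_0$ be a power of $2$, and let $0<\varepsilon\le\ell^{d+3/2}$. Assume that $|V-\widehat V|\le\varepsilon$ within sup-distance $300(k+\varepsilon^{-1/s})$ of $\Lambda$. Then, with probability at least $1-\delta$, Algorithm 1 achieves*
$$|\widehat\omega_z-\omega_z|\le\theta\varepsilon\qquad\text{for all }z\in\ell\mathbb Z^d\cap\Lambda .$$
*The number of queries, each with one fermion and duration $1$, is at most*
$$C\,(L+k)^d\,k^{d+1}\,\varepsilon^{-1}\ln^C\!\big(L/(\varepsilon\delta)\big).$$

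The proof is given in Section V.

## III. Learning general potentials

We say that a protocol *learns with error $\varepsilon$* if, for every $V\in\mathcal V(M)$, its output satisfies
$$\inf_{c\in\mathbb R}\ \sup_{[0,L]^d}|\widehat V-V-c|\le\varepsilon$$
with probability at least $2/3$. Let $\mathcal T(\varepsilon,L,\tau)$ be the infimum of the exposures of such protocols whose queries all last at least $\tau$.

**Theorem 2.** *Let $d\ge2$, $s\ge d+2$ and $M,\tau_0>0$. There are $C,\varepsilon_0>0$, depending only on these, such that for $0\le\tau\le\tau_0$, $0<\varepsilon\le\varepsilon_0$ and $L\ge\varepsilon^{-1/s}$,*
$$\frac{\mathcal T_*}{C\mathcal L}\le\mathcal T(\varepsilon,L,\tau)\le C\mathcal L^C\,\mathcal T_*,$$
*where*
$$\mathcal T_*=L^d\varepsilon^{-1-d/s}\big(1+\sqrt\tau\,\varepsilon^{-1/s}\big),\qquad\mathcal L=\ln(L/\varepsilon).$$
*The upper bound is attained with one-fermion queries that all have duration $\max\{\tau,\varepsilon^{2/s}\}$.*

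**Remark.** Since the protocol uses one fermion at a time, the upper bound also holds when the fermions interact. The proof of the lower bound needs only $s\ge1$ and $L\ge1$.

Theorem 1 improves an estimate that is already good. At a long duration, the first such estimate cannot come from perturbation theory. The next lemma, proved in Appendix B, obtains it from energy conservation.

**Lemma 3.** *Let $V\in\mathcal V(M)$, $0<\varepsilon_1<1$, and let $\Lambda$ be a cube of side $L\ge1$. With $C L^d\ln(2L/\delta)$ one-fermion queries of duration $1$, where $C=C(d,M,\varepsilon_1)$, one can find a function $\widetilde V$ such that, with probability at least $1-\delta$,*
$$\sup_\Lambda|\widetilde V-V-c|\le\varepsilon_1/2\quad\text{for some }c\in2\pi\mathbb Z\text{ with }|c|\le M+\pi+1 .$$

*Proof of the upper bound in Theorem 2.* We may assume $\tau_0\ge1$. Replacing $\tau$ by $\max\{\tau,\varepsilon^{2/s}\}$ changes $\mathcal T_*$ by at most a factor $2$, so we also assume $\tau\ge\varepsilon^{2/s}$.

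*Scaling.* A dilation turns $e^{-i\tau h}$ into $e^{-i(-\Delta+V')}$, where $V'(x)=\tau V(\sqrt\tau x)$. We must learn $V'$ with error $\varepsilon'=\tau\varepsilon$ on a cube of side $L'=L/\sqrt\tau$. We have $V'\in\mathcal V(M_1)$ with $M_1=M\tau_0^{1+s/2}$, and its derivatives of order $s$ are bounded by $\mu=M\tau^{1+s/2}$.

Let $\mathcal W$ consist of the elements of $\mathcal V(2M_1+\pi+1)$ whose derivatives of order $s$ are bounded by $\mu$. The kernel $\kappa$ has integral $1$ and vanishing higher moments. Moreover, Lagrange interpolation on $s^d$ neighbouring grid points reproduces polynomials of degree less than $s$. Hence, by Taylor's theorem, a difference $W$ of two elements of $\mathcal W$ satisfies
$$|W(x)|\le C_*\Big(\max_{z\in\ell\mathbb Z^d,\ |z-x|_\infty\le s\ell}|(\kappa_\ell*W)(z)|+\mu\ell^s\Big),\tag{2}$$
with $C_*=C_*(d,s)$. Fix $\theta=1/(6C_*)$, and take $\ell_0$ from Theorem 1 for the class $\mathcal V(2M_1+\pi+1)$.

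For $e>0$, let $\ell(e)$ be the largest power of $2$ not exceeding $\min\{\ell_0,(\theta e/\mu)^{1/s}\}$. Since $\mu\le M_1$ and $s>d+3/2$, there is a constant $\varepsilon_1\in(0,1)$ such that $e\le\ell(e)^{d+3/2}$ for all $e\le\varepsilon_1$.

*Initial estimate.* Apply Lemma 3 on an enlarged cube, whose size is specified below. Adding $c\in2\pi\mathbb Z$ to $V'$ does not change the queries, so we replace $V'$ by $V'+c\in\mathcal W$. Choose $\widehat V\in\mathcal W$ within $\varepsilon_1/2$ of $\widetilde V$ on this cube. There its error is at most $\varepsilon_1$.

*Refinement.* Suppose that $\widehat V\in\mathcal W$ has error at most $e\in[\varepsilon',\varepsilon_1]$ on some cube. Apply Theorem 1, with $e$ and $\ell(e)$, on that cube minus the required margin. Choose a new element of $\mathcal W$ whose local averages are within $\theta e$ of the estimates. Such an element exists, because $V'$ is one. By Eq. (2), the new error is at most $3C_*\theta e=e/2$ on a slightly smaller cube. Repeat until the error is at most $\varepsilon'$.

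*Cost.* There are $O(\mathcal L)$ rounds, and we give each a failure probability that is a small multiple of $1/\mathcal L$. In every round,
$$1/\ell(e)\le C\big(1+(\mu/\varepsilon')^{1/s}\big)\le C\sqrt\tau\,\varepsilon^{-1/s}.$$
The margins add up to at most $C\mathcal L^2(\tau\varepsilon)^{-1/s}\le C\mathcal L^2L'$, where we used $L\ge\varepsilon^{-1/s}$ and $\tau\le\tau_0$. So it suffices to start on a cube of side $C\mathcal L^2L'$. Each query costs $\tau$ in the original units. The exposure is therefore at most
$$C\mathcal L^C\,\tau\,(L/\sqrt\tau)^d\,(\sqrt\tau\,\varepsilon^{-1/s})^{d+1}\,(\tau\varepsilon)^{-1}\le C\mathcal L^C\,\mathcal T_*.\qquad\square$$

## IV. The lower bound

We encode $n$ signs in the potential. We then show that the final state of a cheap protocol is close to a polynomial of low degree in these signs.

*Proof of the lower bound in Theorem 2.* Fix $g\in C_c^\infty((0,1)^d)$ with $g\ge0$ and $\max g=1$. Put $\ell=(C_0\varepsilon)^{1/s}$ and $n=\lfloor L/\ell\rfloor^d$. For $\sigma\in\mathbb C^n$, define
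$$W_\sigma(x)=3\varepsilon\sum_z\sigma_z\,g(x/\ell-z),\qquad z\in\{0,\dots,\lfloor L/\ell\rfloor-1\}^d.$$
For a suitable $C_0$ and small $\varepsilon$, all $W_\sigma$ with $\sigma\in\{\pm1\}^n$ lie in $\mathcal V(M)$. A successful output determines $\sigma$: compare its values at the peak and at a corner of each cell.

*Step 1: complex couplings.* We claim that at least $9/10$ of the sign vectors $\sigma$ satisfy
$$\|e^{-it(-\Delta+\lambda W_\sigma)}\|\le e^{\gamma t}\quad\text{for all }t\ge\tau\text{ and all complex }|\lambda|\le2.\tag{3}$$
Here one can always take $\gamma=6\varepsilon$, as the Dyson series shows. If $\tau\ge\ell^2$, one can also take $\gamma=C\mathcal L\,\varepsilon\ell/\sqrt\tau$.

To prove the second assertion, rescale to $\tau=1$. The bumps then have height $3\varepsilon'=3\tau\varepsilon$ and width $\ell'=\ell/\sqrt\tau\le1$. They lie in a cube $\Lambda'$ of side $L'=L/\sqrt\tau$. For $0\le t\le2$, let
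$$G^0_t(Y)=\int_0^te^{-iu\Delta}Ye^{iu\Delta}\,du,\qquad G_z=G_t^0\big(g(\cdot/\ell'-z)\big)\ge0 .$$
Lemma A.2 gives $\|G_z\|\le C\mathcal L\ell'^2$. Since $G_z^2\le\|G_z\|G_z$,
$$\sum_zG_z^2\le C\mathcal L\ell'^2\,G_t^0(\mathbf 1_{\Lambda'}).$$
We have $\|G_t^0(\mathbf 1_{\Lambda'})\|\le2$, and Eq. (D2) gives $\operatorname{Tr}G_t^0(\mathbf 1_{\Lambda'})^{d+2}\le CL'^{2d}$. For integers $q\ge d+2$, Eq. (D1) now yields
$$\mathbb E_\sigma\|G_t^0(W_\sigma)\|^{2q}\le CL'^{2d}\,\big(Cq\mathcal L\,\varepsilon'^2\ell'^2\big)^q .$$

Take $q=\lceil C\mathcal L\rceil$, and apply Markov's inequality with a union bound over $t\in\ell'\mathbb Z\cap[0,2]$. The map $t\mapsto G^0_t(W_\sigma)$ is $3\varepsilon'$-Lipschitz. So at least $9/10$ of the sign vectors satisfy
$$\sup_{0\le t\le2}\|G^0_t(W_\sigma)\|\le C\mathcal L\varepsilon'\ell'.$$
The Dyson terms of order two and higher contribute at most $C\varepsilon'^2\le C\varepsilon'\ell'$. The propagator in Eq. (3) thus has norm at most $1+C\mathcal L\varepsilon'\ell'$ for $t\le2$. Any $t\ge1$ splits into at most $t$ pieces of length at most $2$. Undoing the scaling proves the claim.

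*Step 2: polynomial approximation.* Consider a protocol with exposure $\mathcal T$. Purify its initial state and include all Kraus indices in the measurement record. Let $\Psi(\sigma)$ be the direct sum, over records, of the unnormalized final states for the potential $W_\sigma$.

We extend $\Psi$ to $\sigma\in\mathbb C^n$ by writing each query as the second quantization of $e^{-it(-\Delta+W_\sigma)}$, times the projection onto at most $N$ fermions. If Eq. (3) holds for $\sigma$, this operator has norm at most $e^{\gamma Nt}$ at $\lambda\sigma$.

Weight the squared norm of each branch by $e^{-2\gamma\mathcal T'}$, where $\mathcal T'$ is the exposure spent on that branch so far. Neither queries nor instruments increase the weighted sum. Hence
$$\|\Psi(\lambda\sigma)\|\le e^{\gamma\mathcal T}\qquad(|\lambda|\le2).$$
The same argument with the trivial Dyson bound shows that $\Psi$ is locally bounded, and hence entire, on $\mathbb C^n$.

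Let $\Psi_m$ be its Taylor polynomial at $0$ of degree $m=\lceil2\gamma\mathcal T\rceil+7$. For every sign vector satisfying Eq. (3), Cauchy's estimate in $\lambda$ gives
$$\|\Psi(\sigma)-\Psi_m(\sigma)\|\le e^{\gamma\mathcal T}2^{-m}<1/100 .$$
Because $\sigma_z^2=1$, the vectors $\Psi_m(\sigma)$ lie in one subspace $E$ of dimension at most $\sum_{j\le m}\binom nj$.

*Step 3: counting.* Let $\Pi_\sigma$ project onto the records that are decoded as $\sigma$, and let $\Pi_E$ project onto $E$. The $\Pi_\sigma$ are mutually orthogonal, and $\|\Pi_\sigma\Psi(\sigma)\|^2\ge2/3$. If $\sigma$ satisfies Eq. (3), then $\|\Pi_\sigma\Psi_m(\sigma)\|\ge0.8$ and $\|\Psi_m(\sigma)\|\le1.01$. Therefore $\operatorname{Tr}\Pi_\sigma\Pi_E\ge1/2$.

Summing over $\sigma$ gives $\dim E\ge0.45\cdot2^n$. On the other hand, $\sum_{j\le n/4}\binom nj\le2^ne^{-n/8}$. For $n\ge64$ this forces $m>n/4$, and so
$$\mathcal T\ge\frac n{16\gamma}.$$
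The two values of $\gamma$ from Step 1 give the result. $\square$

## V. Methods for error estimates and proof of Theorem 1

The proof has three ingredients. The first says that the probes stay in a bounded region of phase space. Write
$$\operatorname{out}_{R,k}(\psi)=\|\mathbf 1(|x|_\infty>R)\psi\|+\|\mathbf 1(|p|_\infty>k)\psi\|.$$

**Lemma 4.** *The rank of $P$ is at most $Ck^{2d}$, and $\|(1-P)\psi\|\le C\operatorname{out}_{11k,3k}(\psi)$ for all $\psi$. For unit vectors $\psi\in\operatorname{Ran}P$, $|t|\le1$ and $R\ge k$,*
$$\operatorname{out}_{250R,\,21R}(e^{-it\widehat h}\psi)\le CR^{-s}.\tag{4}$$

The second inverts $G$ approximately. Its Hilbert–Schmidt bound produces the extra factor $1/\ell$ in Eq. (1).

**Proposition 5.** *For $M,\theta>0$ there are $C,\ell_0>0$ with the following property. Let $\widehat V\in\mathcal V(M)$, let $\ell\le\ell_0$ be a power of $2$, and let $|z|_\infty\le k/2$. There is a self-adjoint $B_z=PB_zP$, determined by these data, such that for all bounded real $Y$,*
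$$\|B_z\|_{\rm HS}\le Ck,\qquad|\operatorname{Tr}B_zG(Y)-(\kappa_\ell*Y)(z)|\le\theta\|Y\|_\infty .$$

The third is a finite-dimensional learning statement whose cost is nearly linear in the dimension.

**Proposition 6.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, and let $P$ have rank at most $n$. Let $\mathcal S$ be a known real space of self-adjoint operators on $\operatorname{Ran}P$, of dimension at most $n$. Suppose that some $S\in\mathcal S$ satisfies*
$$\|S\|\le\lambda_0,\qquad\|PQP-P+iS\|\le\zeta,$$
*where*
$$\eta\le\lambda_0,\qquad\lambda_0^2\le\zeta\le\frac{\eta}{C\sqrt n\ln n}.\tag{5}$$
*Then steps 1–3 of Algorithm 1 estimate $\operatorname{Tr}BS$ within $\eta\|B\|_{\rm HS}$, simultaneously for any $n$ given self-adjoint operators $B$ on $\operatorname{Ran}P$, with probability at least $1-\delta$. They use at most $Cn\eta^{-1}\ln^C(n/(\eta\delta))$ queries.*

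These statements are proved in Appendices A, B and C, respectively.

*Proof of Theorem 1.* Consider a block that meets $\Lambda$, and move its centre to the origin. Put $W=V-\widehat V$ and $R=k+\varepsilon^{-1/s}$. Then $|W|\le\varepsilon$ for $|x|_\infty\le250R$, and $|W|\le2M$ everywhere.

By Eq. (4), $\|We^{-it\widehat h}P\|\le C\varepsilon$. Applying Duhamel's formula twice gives
$$Q=1-iG(W)-\int_0^1\!\!\int_0^te^{it\widehat h}\,W\,e^{-i(t-u)h}\,W\,e^{-iu\widehat h}\,du\,dt .$$
Therefore
$$\|PQP-P+iPG(W)P\|\le C\varepsilon^2.\tag{6}$$

Let $W_{\rm per}$ be the periodic extension of $W$ from $[-250k,250k]^d$, so that $\|W_{\rm per}\|_\infty\le\varepsilon$. Using Eq. (4) at the radii $k$ and $R$, we get
$$\|PG(W-W_{\rm per})P\|\le C(\varepsilon k^{-2s}+\varepsilon^2).\tag{7}$$

Next set $W_{\rm lo}=\kappa_{1/(42k)}*W_{\rm per}$ and $S=PG(W_{\rm lo})P$. The function $W_{\rm per}-W_{\rm lo}$ is bounded by $C\varepsilon$, and it has no matrix elements between states with $|p|_\infty\le21k$. So Eq. (4) gives
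$$\|PG(W_{\rm per})P-S\|\le C\varepsilon k^{-s}.\tag{8}$$

The function $W_{\rm lo}$ is a real trigonometric polynomial with period $500k$ and frequencies in $[-84k,84k]^d$. Let $\mathcal S$ be the image of all such polynomials under $Y\mapsto PG(Y)P$. Its dimension, the rank of $P$, and the number of grid points in the block are all at most $n=\lceil Ck^{2d}\rceil$.

By Eqs. (6)–(8) and $\varepsilon\le\ell^{d+3/2}$, we may take, with suitable constants,
$$\lambda_0=C\varepsilon,\qquad\zeta=C'\varepsilon\ell^{d+3/2},\qquad\eta=\frac{\theta\varepsilon}{C''k}.$$
Condition (5) holds for small $\ell_0$, because $\ell^{d+3/2}k^{d+1}\ln k\to0$ as $\ell\to0$.

Take $B_z$ from Proposition 5 with $\theta/4$. For small $\ell_0$, each of the following four errors is at most $\theta\varepsilon/4$:

- The statistical error in $\operatorname{Tr}B_zS$, by Proposition 6.
- The difference $\operatorname{Tr}B_z(S-G(W_{\rm per}))$, by Eq. (8) and $\|B_z\|_{\rm tr}\le C\sqrt n\,k$.
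- The difference $\operatorname{Tr}B_zG(W_{\rm per})-(\kappa_\ell*W_{\rm per})(z)$, by Proposition 5.
- The quantity $(\kappa_\ell*(W_{\rm per}-W))(z)$, which is $O(\varepsilon\ell/k+(\ell/R)^s)$ by the decay of $\kappa$.

Hence $|\widehat\omega_z-\omega_z|\le\theta\varepsilon$. Up to logarithms, one block costs $n/\eta\le Ck^{2d+1}/\varepsilon$ queries. There are at most $(L/k+2)^d$ blocks, and a union bound completes the proof. $\square$

## VI. Conclusions

For $d\ge2$, $s\ge d+2$, bounded $\tau$ and large cubes, Theorem 2 gives the trade-off between precision, volume and time resolution up to logarithms. The relevant time scale is $\varepsilon^{2/s}$, the time a particle needs to leave one resolution cell. Faster control brings no gain, and slower control costs the square root of the ratio of the two times.

It remains open whether the optimal exposure can be attained with only Gaussian operations and with many fermions in parallel. The cases $d=1$ and $s<d+2$, and potentials with Coulomb singularities, are also left open.

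## Appendix A: Technical proofs — Propagation estimates

In Appendices A and B, $U_t=e^{-ith}$ and $U=U_1$ for an arbitrary $V\in\mathcal V(M)$. Constants are uniform over this translation-invariant class. Let $\varphi=\pi^{-d/4}e^{-|x|^2/2}$ and $\varphi_{y,r}=r^{-d/2}\varphi((\cdot-y)/r)$.

**Lemma A.1.** *Let $0<|t|\le1$.*

*(a) If $R\ge k\ge1$, then $\operatorname{out}_{11R,3k}(U_t\psi)\le C\operatorname{out}_{R,k}(\psi)+Ck^{-s}\|\psi\|$.*

*(b) For bounded $Y$, the function $m_t(y)=\langle U_t\varphi_{y,r},YU_t\varphi_{y,r}\rangle$ satisfies*
$$\|\partial^\alpha m_t\|_\infty\le C(1+r/|t|)^s\|Y\|_\infty\qquad(|\alpha|=s).$$

*Proof.* The interaction-picture propagator $\Omega_t=e^{-it\Delta}U_t$ is generated by $V(x+2up)$, with $u$ between $0$ and $t$. Let $v$ be one of the commuting tuples $p$ and $p+(x-y)/2t$. Put $\Omega_t^a=e^{ia\cdot v}\Omega_te^{-ia\cdot v}$.

This conjugation shifts the argument of $V$ by $a$ in the first case and by $(1-u/t)a$ in the second. By the Dyson series, $a\mapsto\Omega_t^a$ is strongly $C^s$, with derivatives bounded by $\sum_j(j+1)^sM^j/j!$.

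Take a Schwartz function $\phi$ on $\mathbb R$ whose Fourier transform equals $1$ near $0$ and is supported in $[-\frac12,\frac12]$. By Taylor's theorem, $\int\phi(b)\,\Omega_t^{be_i/k}\,db$ differs from $\Omega_t$ by $O(k^{-s})$. It has no matrix elements between spectral subspaces of $v_i$ at distance $k$ or more. Hence
$$\|\mathbf 1_I(v_i)\,\Omega_t\,\mathbf 1_J(v_i)\|\le Ck^{-s}\qquad\text{if }\operatorname{dist}(I,J)\ge k.\tag{A1}$$

(a) Replace $\psi$ by $\psi'=\chi(p/k)\chi(x/R)\psi$, at a cost $\operatorname{out}_{R,k}(\psi)$. The momentum bound follows from Eq. (A1) with $v=p$.

By non-stationary phase, the convolution kernel of $e^{it\Delta}\chi(p/k)$ has $L^1$ norm $O(k^{-s})$ on $|x|_\infty\ge7R$. Thus
$$\|\mathbf 1(|x+2tp|_\infty>9R)\psi'\|=\|\mathbf 1(|x|_\infty>9R)e^{it\Delta}\psi'\|\le Ck^{-s}\|\psi\|.$$
Since $U_t^*xU_t=\Omega_t^*(x+2tp)\Omega_t$, the position bound follows from Eq. (A1) with $v=p+x/2t$.

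(b) Take $v=p+(x-y)/2t$ and $\psi_a=e^{ia\cdot(x-y)/2t}\varphi_{y,r}$. Up to a phase, $\varphi_{y+a,r}=e^{-ia\cdot v}\psi_a$. The operator $Y(x+2tp)$ commutes with $v$, so
$$m_t(y+a)=\langle\Omega^a_t\psi_a,\;Y(x+2tp)\,\Omega_t^a\psi_a\rangle .$$
Derivatives of $\psi_a$ of order $j$ have norm $O((r/|t|)^j)$. The product rule gives the claim. $\square$

*Proof of Lemma 4.* We have $\operatorname{rank}P\le2\|\Theta\|_{\rm HS}^2\le Ck^{2d}$ and
$$\|(1-P)\psi\|\le2\|(1-\Theta\Theta^*)\psi\|\le C\operatorname{out}_{11k,3k}(\psi).$$
A unit vector $\psi\in\operatorname{Ran}P$ equals $\Theta\psi'$ with $\|\psi'\|\le2$. It vanishes for $|x|_\infty>22k$. Its Fourier transform is that of $\chi(p/3k)\psi'$, convolved with a rapidly decaying kernel. So $\operatorname{out}_{22R,7R}(\psi)\le CR^{-s}$ for $R\ge k$, and Lemma A.1(a) gives Eq. (4). $\square$

The next lemma is a standard smoothing estimate; compare [18].

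**Lemma A.2.** *For real $w\in L^2\cap L^\infty$, $0<r\le1$ and $w^{y,r}=w((\cdot-y)/r)$,*
$$\int_{-2}^2\|w^{y,r}U_t\psi\|^2\,dt\le C_w\,r^2\ln(2/r)\,\|\psi\|^2 .$$

*Proof.* The free kernel is bounded by $|t|^{-d/2}$, so
$$\|w^{y,r}e^{it\Delta}w^{y,r}\|\le C_w\min\{1,(r^2/|t|)^{d/2}\}.$$
As $d\ge2$, the integral of this bound over $|t|\le4$ is at most $C_wr^2\ln(2/r)$. The $TT^*$ argument proves the lemma for $V=0$. For general $V$, apply the free estimate and Minkowski's inequality to
$$U_t\psi=e^{it\Delta}\Big(\psi-i\int_0^te^{-iu\Delta}VU_u\psi\,du\Big).\qquad\square$$

Finally, we construct two states whose densities differ at time $0$ and almost agree at time $1$.

**Lemma A.3.** *Let $f\in C_c^\infty$ be real, let $e$ be a unit vector, and let $k_0\ge1$. Put*
$$\phi_\pm=e^{ik_0e\cdot x}\big(f\mp2\partial_ef\mp i(e\cdot x)f\big),\qquad\mathcal D=|\phi_+\rangle\langle\phi_+|-|\phi_-\rangle\langle\phi_-|.$$
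*Then, for all bounded $Y$,*
$$\Big|\operatorname{Tr}\mathcal D\,(Y-U^*YU)+4\int Y\,\partial_e(f^2)\Big|\le\frac{C_f}{k_0}\|Y\|_\infty .$$

*Proof.* Directly, $|\phi_+|^2-|\phi_-|^2=-4\partial_e(f^2)$. It remains to compare the final densities.

Let $\phi=e^{ik_0e\cdot x}f$, $q=p-k_0e$ and $A=e\cdot(x+2q)$, so that $\phi_\pm=(1\mp iA)\phi$. The commutators
$$[q,h]=-i\nabla V,\qquad[q^2,h]=-2i\nabla V\cdot q-\Delta V$$
show that $\|qU_t\phi\|$ and $\|q^2U_t\phi\|$ are at most $C_f$ for $|t|\le1$, uniformly in $k_0$. The operator
$$h-k_0^2=2k_0\,e\cdot q+q^2+V$$
is conserved. Therefore $\|(U_t^*\,e\cdot q\,U_t-e\cdot q)\phi\|\le C_f/k_0$.

With $X=e\cdot x-2k_0$, Ehrenfest's identity reads
$$U^*XU\phi=\Big(e\cdot x+2\int_0^1U_t^*\,e\cdot q\,U_t\,dt\Big)\phi .$$
Hence $UA\phi=XU\phi-\rho$ with $\|\rho\|\le C_f/k_0$. As $X$ is a real multiplication operator,
$$|U\phi_+|^2-|U\phi_-|^2=4\operatorname{Re}\big(\overline{U\phi}\,(-iUA\phi)\big)=4\operatorname{Re}\big(i\,\overline{U\phi}\,\rho\big).$$
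The last function has $L^1$ norm at most $C_f/k_0$. $\square$

## Appendix B: Technical proofs — Reconstruction

*Proof of Proposition 5.* Here $h$ and $U_t$ belong to $\widehat V$. Let $r_0$ be a small power of $2$, and put $g=\kappa-\kappa_2$. Then
$$\kappa_\ell=\kappa_{r_0}+\sum_{\ell\le r<r_0}g_r,$$
where $r$ runs over powers of $2$. We construct one operator for each term.

*Step 1: high frequencies.* The Fourier transform of $|e^{it\Delta}\varphi|^2$ is $e^{-(1+4t^2)|\xi|^2/4}$. Its integral over $t\in\mathbb R$ is $\sqrt\pi\,|\xi|^{-1}e^{-|\xi|^2/4}$. Define $a$ by
$$\widehat a(\xi)=\pi^{-1/2}|\xi|\,e^{|\xi|^2/4}\,\widehat g(\xi).$$
The function $\widehat g$ has compact support and vanishes near $0$. So $a$ is a real Schwartz function, and it is a sum of derivatives of order $s$ of Schwartz functions. Set
$$A_r=r^{-2}\int a_r(z-y)\,|\varphi_{y,r}\rangle\langle\varphi_{y,r}|\,dy,\qquad B^{(r)}=2\int_{1/4}^{3/4}U_u^*A_rU_u\,du .$$

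Normalize $\|Y\|_\infty=1$. With $m_t$ from Lemma A.1, put
$$F(t)=\operatorname{Tr}A_rU_t^*YU_t=r^{-2}(a_r*m_t)(z).$$
Let $F^0$ be the same function for the free evolution. By the choice of $a$ and by scaling,
$$\int_{\mathbb R}F^0(t)\,dt=(g_r*Y)(z).$$

Moving $s$ derivatives from $a_r$ onto $m_t$ gives
$$|F(t)|\le Cr^{-2}(r+r^2/|t|)^s\quad(|t|\le1),\qquad|F^0(t)|\le Cr^{-2}(r^2/|t|)^s\quad(t\ne0).$$
The first bound uses Lemma A.1(b). The second uses that the free density is a Gaussian of width at least $|t|/r$. Duhamel's formula also gives $|F(t)-F^0(t)|\le Cr^{-2}|t|$.

Use the last bound for $|t|\le r^{3/2}$ and the first two elsewhere. For $u\in[\frac14,\frac34]$ and small $r_0$, this yields
$$\Big|\int_{-u}^{1-u}F(t)\,dt-(g_r*Y)(z)\Big|\le C\big(r+r^{s-2}+r^{(s-1)/2}\big)\le Cr .$$
The average of this integral over $u$ is $\operatorname{Tr}B^{(r)}G(Y)$. The errors of all scales sum to at most $Cr_0$, and we fix $r_0$ so that this is at most $\theta/3$.

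The average over $u$ also lowers the Hilbert–Schmidt norm. Lemma A.2 with $w=\varphi^{1/2}$ gives
$$\|B^{(r)}\|_{\rm HS}^2\le Cr^{-4}\sup_{y,y'}\int_{-1}^1|\langle\varphi_{y',r},U_t\varphi_{y,r}\rangle|^2\,dt\le Cr^{-2}\ln(2/r).$$
Thus $\sum_r\|B^{(r)}\|_{\rm HS}\le Ck$.

*Step 2: low frequencies.* For this step, translate $z$ to $0$. Fix a unit vector $f_0\in C_c^\infty$ and put $\nu=\int_0^1|U_tf_0|^2dt$. Then $\langle f_0,G(Y)f_0\rangle=\int Y\nu$.

As the potential ranges over $\mathcal V(M)$, the probability densities $\nu$ are bounded in $W^{1,1}$ and have bounded first moments. So the functions $\kappa_{r_0}-\nu$ form a precompact subset of the mean-zero functions in $L^1$.

Linear combinations of functions $\partial_e(f^2)$, with real $f\in C_c^\infty$, are dense in that space. Indeed, a mean-zero test function is the divergence of a test vector field. Each component $\Phi$ of the field equals $(f+\Phi/4)^2-(f-\Phi/4)^2$ if $f=1$ on its support. Hence there is a finite list of such combinations, independent of the potential, that approximates every $\kappa_{r_0}-\nu$ within $\theta/6$ in $L^1$.

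Differentiating $U_t^*YU_t$ gives, for $\mathcal D$ as in Lemma A.3,
$$\operatorname{Tr}\big(i[h,\mathcal D]\,G(Y)\big)=\operatorname{Tr}\mathcal D\,(Y-U^*YU).$$
Choose $k_0$ large enough for the whole finite list. By Lemma A.3, some real linear combination $B^{\rm low}$ of $|f_0\rangle\langle f_0|$ and operators $i[h,\mathcal D]$ then satisfies
$$|\operatorname{Tr}B^{\rm low}G(Y)-(\kappa_{r_0}*Y)(z)|\le\tfrac\theta3\|Y\|_\infty .$$
It is a sum of at most $C$ rank-one operators. Their vectors are supported within distance $C$ of $z$ and have $H^1$ norm at most $C$, with $C$ independent of $\ell$.

*Step 3: compression.* Let $B=B^{\rm low}+\sum_rB^{(r)}$ and $B_z=PBP$. Then $\|B_z\|_{\rm HS}\le Ck$. Lemma 4 gives $\|(1-P)B^{\rm low}\|_{\rm tr}\le C/k$.

If $|y-z|_\infty\le k/4$, then $\operatorname{out}_{k,k}(\varphi_{y,r})\le Ck^{-s}$, because $kr\ge\ln(1/\ell)$. Lemmas A.1(a) and 4 then give $\|(1-P)U_u^*\varphi_{y,r}\|\le Ck^{-s}$. The remaining $y$ have weight $O(k^{-s})$ under $|a_r(z-y)|\,dy$. Consequently
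$$\|B-B_z\|_{\rm tr}\le C(k^{-1}+\ell^{-2}k^{-s})\le\theta/3$$
for small $\ell_0$. Since $\|G(Y)\|\le\|Y\|_\infty$, the proposition follows. $\square$

*Proof of Lemma 3.* Fix a small $\beta>0$. The constants in the error bounds below do not depend on $\beta$, while the sample sizes do. Let $\Lambda^+$ be $\Lambda$ enlarged by $1+1/\beta$ on each side.

*The gradient.* Take a real unit vector $f\in C_c^\infty$ supported in the ball of radius $\beta$. Apply Lemma A.3 with $Y=V$ and $k_0$ large. Energy conservation gives $V-U^*VU=U^*p^2U-p^2$. The kinetic energy gained by $\phi_+$, minus that gained by $\phi_-$, therefore equals $4\int f^2\partial_eV$ up to an error $\beta$.

Prepare the normalized states, make one query, and measure $p^2$ with fine rounding. The variance is bounded in terms of $\beta$ and $M$. We use the median of means for each coordinate direction and each translate of $f$ by a point of $\beta\mathbb Z^d\cap\Lambda^+$. This determines $\nabla V$ within $C\beta$ on $\Lambda^+$.

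Choose $V_1\in\mathcal V(M)$ consistent with this estimate, and put $W=V-V_1$ and $h_1=-\Delta+V_1$. For $z\in\Lambda$ and all $y\in\mathbb R^d$,
$$|W(y)-W(z)|\le C\beta|y-z|.$$
For $|y-z|\ge1/\beta$ this holds because $W$ is bounded.

*The values.* By Duhamel's formula and Ehrenfest's identity,
$$\|e^{ih_1}U\varphi_{z,1}-e^{-iW(z)}\varphi_{z,1}\|\le C\beta\sup_{0\le t\le1}\big\||x-z|e^{-ith_1}\varphi_{z,1}\big\|\le C\beta .$$
Interference with the mode $\mathsf r$ thus determines $e^{-iW(z)}$ within $C\beta$ for all $z\in\beta\mathbb Z^d\cap\Lambda$.

Neighbouring values of $W$ differ by at most $C\beta^2$. Along a spanning tree of the grid, choose each logarithm nearest to the previous one. For small $\beta$ this gives $W(z)+c$ within $C\beta$, with one common $c\in2\pi\mathbb Z$.

Add $V_1(z)$, extend piecewise constantly, and shift by a multiple of $2\pi$ so that one value lies in $[-\pi,\pi]$. For $\beta$ small in terms of $\varepsilon_1$, the result is the required $\widetilde V$. Each of the $O(L^d)$ estimates uses $O(\ln(2L/\delta))$ queries. $\square$

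## Appendix C: Statistics

*Proof of Proposition 6.* Suppose that $\widehat S\in\mathcal S$ and that $Z=S-\widehat S$ satisfies $\|Z\|\le\lambda$, where $\eta\le\lambda\le\lambda_0$. Then $\|K-e^{-iZ}\|\le C\zeta$. As $K$ is a contraction,
$$\|K^m-e^{-imZ}\|\le Cm\zeta.\tag{C1}$$

*Step 1: one measurement.* Put $u=K^mw$. Relative to the uniform measure on $\{\pm1,\pm i\}^D$, the outcome $b$ has density $\frac12|1+\langle b,u\rangle|^2$. The uniform measure is invariant under $b\mapsto ib$ and has identity covariance, so $\mathbb Ev=u$.

The density has bounded $L^2$ norm. The Cauchy–Schwarz and Khintchine inequalities therefore give
$$(\mathbb E\|Av\|^q)^{1/q}\le C\sqrt q\,\|A\|_{\rm HS}$$
for every matrix $A$ and every $q\ge2$.

*Step 2: linearization.* Let $J=\lceil C_1\ln n\rceil$ with a large absolute constant $C_1$. Every polynomial $\Phi$ of degree at most $J$ satisfies
$$\Phi'(0)=\sum_{j=1}^Jc_j\big(\Phi(j^2)-\Phi(0)\big),\qquad c_j=\frac{2(-1)^{j+1}(J!)^2}{j^2(J-j)!\,(J+j)!},$$
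by Lagrange interpolation. Note that $|c_j|\le2/j^2$.

Condition (5) implies $J^2\lambda\le1$. Set $m_0=\lfloor1/(J^2\lambda)\rfloor$. For a given probe $w$, let $v_j$ be the outcome of an experiment with $m=j^2m_0$. We call
$$y=\frac i{m_0}\sum_{j=1}^Jc_j(v_j-w)$$
a *sample*. It costs at most $J/\lambda$ queries. Given $w$, its mean is $Fw$, where
$$F=\frac i{m_0}\sum_jc_j(K^{j^2m_0}-1).$$

Apply the interpolation formula to the Taylor polynomial of $t\mapsto e^{-itm_0Z}$. Together with Eqs. (C1) and (5), this gives
$$\|F-Z\|\le CJ\zeta+\frac{8J^2\lambda}{(J+1)!}\le\frac\lambda{16\sqrt n}.\tag{C2}$$
By Step 1, conditionally on $w$,
$$(\mathbb E\|Ay\|^q)^{1/q}\le C\sqrt q\,J^2\lambda\,\|A\|_{\rm HS}.\tag{C3}$$

*Step 3: the design.* A density matrix $\varrho$ defines the form $\langle A,B\rangle_\varrho=\operatorname{Re}\operatorname{Tr}\varrho A^*B$. Following [14], choose $\varrho$ to maximize the determinant of this form on $\mathcal S$. The maximum is positive, so $\mathcal S$ has an orthonormal basis $(S_a)$ for this form.

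The derivative of the log-determinant towards any density matrix $\varrho'$ equals $\operatorname{Tr}\varrho'\sum_aS_a^2-\dim\mathcal S$, and it is nonpositive. Hence, for real $t_a$,
$$\sum_aS_a^2\le n,\qquad\Big\|\sum_at_aS_a\Big\|\le\sqrt n\,|t|.\tag{C4}$$

*Step 4: halving the error.* Draw $w$ from the spectral decomposition of $\varrho$, take a sample $y$, and form
$$X=\sum_a\operatorname{Re}\langle S_aw,y\rangle\,S_a\in\mathcal S .$$
Its mean is $\sum_a\langle S_a,F\rangle_\varrho S_a$. Bessel's inequality and Eqs. (C2) and (C4) give $\|\mathbb EX-Z\|\le\lambda/16$.

For real $t_a$ we have $\mathbb E\|\sum_at_aS_aw\|^2=|t|^2$. By Eq. (C3), the second-moment matrix of the coefficients of $X$ is therefore at most $CJ^4\lambda^2$ times the identity. With Eq. (C4), this gives
$$\|\mathbb EX^2\|\le CJ^4\lambda^2n .$$
The map $y\mapsto(\langle S_aw,y\rangle)_a$ has Hilbert–Schmidt norm at most $\sqrt n$. Hence also
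$$(\mathbb E\|X\|^q)^{1/q}\le C\sqrt q\,J^2\lambda n .$$

Apply Eq. (D3) to $N$ independent copies, and bound the maximum by the moment of order $q\asymp\ln N$. The root-mean-square deviation of their average, in operator norm, is at most
$$CJ^2\lambda\Big(\sqrt{\frac{n\ln n}N}+\frac{n\ln n\sqrt{\ln N}}N\Big).$$
For $N=\lceil Cn\ln^5n\rceil$ this is at most $\lambda/32$. So the average is within $\lambda/8$ of $Z$ with probability at least $3/4$.

Compute $O(\ln(1/\delta'))$ independent averages, and select one that is within $\lambda/4$ of a majority of them. With probability at least $1-\delta'$, it is within $3\lambda/8$ of $Z$. This implements step 2 of Algorithm 1.

*Step 5: the functionals.* When the loop ends, $\eta\le\lambda<2\eta$. Draw $w$ uniformly from an orthonormal basis of $\operatorname{Ran}P$. The variable $D\operatorname{Re}\langle Bw,y\rangle$ has mean $\operatorname{Re}\operatorname{Tr}BF$.

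By Eq. (C2) and $\|B\|_{\rm tr}\le\sqrt n\|B\|_{\rm HS}$, this mean is within $\eta\|B\|_{\rm HS}/8$ of $\operatorname{Tr}BZ$. By Eq. (C3), the variance is at most $CJ^4\eta^2n\|B\|_{\rm HS}^2$. The median of means of $CJ^4n\ln(n/\delta)$ samples therefore gives the required accuracy for all $n$ operators at once.

There are $O(\ln(1/\eta))$ levels, and we divide the failure probability among them. A level costs $n/\lambda$ queries up to logarithms, and these costs form a geometric series. $\square$

## Appendix D: Background

We use three published inequalities.

**Noncommutative Khintchine inequality** [19]. For independent uniform signs $\sigma_z$, integers $q\ge1$, and self-adjoint operators $A_z$ in the Schatten class of order $2q$,
$$\mathbb E\operatorname{Tr}\Big(\sum_z\sigma_zA_z\Big)^{2q}\le(2q)^q\operatorname{Tr}\Big(\sum_zA_z^2\Big)^q.\tag{D1}$$

**Strichartz inequality in Schatten spaces** [20]. For $Y\in L^{1+d/2}(\mathbb R\times\mathbb R^d)$,
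$$\operatorname{Tr}\Big|\int_{\mathbb R}e^{-it\Delta}\,Y(t,x)\,e^{it\Delta}\,dt\Big|^{d+2}\le C_d\,\|Y\|_{L^{1+d/2}}^{d+2}.\tag{D2}$$

**Norm of an independent sum** [21]. For independent, centred, Hermitian $D\times D$ random matrices $X_i$,
$$\Big(\mathbb E\Big\|\sum_iX_i\Big\|^2\Big)^{1/2}\le C\sqrt{\ln(2D)}\,\Big\|\sum_i\mathbb EX_i^2\Big\|^{1/2}+C\ln(2D)\Big(\mathbb E\max_i\|X_i\|^2\Big)^{1/2},\tag{D3}$$
where $C$ is an absolute constant.
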